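# On the Finite Time and Space Capacity of Memoryless Medium Access in Line Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The transient upper bounds of Ciucu, Khalili, Jiang, Yang, and Cui on multi-hop throughput never fall below the per-hop rate, however long the path. We determine how far their bound for memoryless medium access can be improved. Consider a line of $k$ links with a saturated source. In each slot, at most one of any $r\ge2$ consecutive links can carry a packet, and each link can do so with probability at most $q\le 1/r$ given the past. Maximized over all spatial correlations, the mean number of packets delivered in $t$ slots is
$$\max_{N=0,1,2,\dots}\ N\left(\frac{qt}{N+r-1}-\frac kr\right)$$
up to an additive error of at most $7\sqrt{rqt}$, for all $k$ and $t$. A spatially periodic random schedule attains this value. For large $k$, every other schedule of rate $q$ with i.i.d., shift-invariant slots, including Aloha, loses at least a fraction $1/(r+1)$ of it at some time scale. For long lines in this class, we also obtain the earliest time at which multi-hop routing can match single-hop routing, and the least backlog per hop at a given throughput.

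## I. Introduction

The long-run throughput of a multi-hop path is the rate of its slowest link. Over a finite horizon the path delivers less, because a relay with an empty buffer wastes its transmission opportunities. The amount wasted depends on how the opportunities of different links are correlated, and interference makes such correlation unavoidable.

Ciucu *et al.* [4] studied this transient regime by representing each link as an impulse-response and convolving the responses in the $(\min,+)$ algebra. Their Theorem 1 gives lower and upper bounds on throughput that need independence across slots but allow any correlation across links. The upper bound, however, is always at least the per-hop rate, and it does not depend on the number of hops. Ciucu and Schmitt [6] noted the same weakness in a related bound. Later network calculus results sharpen transient or stationary delay guarantees for a given service law [2], [3], [5].

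Exact asymptotics are known for independent links. Let $k$ and $t$ grow proportionally, with $qt\ge k$. Then $k$ exponential servers of rate $q$ deliver about $(\sqrt{qt}-\sqrt k)^2$ packets by time $t$ (Rost [16]; see also Glynn and Whitt [8]). Independent Bernoulli links deliver about $(\sqrt{qt}-\sqrt{(1-q)k})^2$ (Seppäläinen [18]; see also Martin [11]). Neither formula says what can be gained by correlating the links favorably. Meilijson [14] optimizes over dependence in last passage percolation, but in the unfavorable direction and without interference constraints.

This paper finds the best spatial correlation. Its contributions are the following.

- **C1.** For schedules with contention range $r$ and conditional per-link rate at most $q$, we determine the largest mean number of delivered packets to within $7\sqrt{rqt}$, for every $k$ and $t$ (Theorem 1). For $qt\ge k$, this error is an $O(\sqrt{r/k})$ fraction of the loss relative to $qt$.
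- **C2.** Among schedules with i.i.d., shift-invariant slots, only one attains this capacity at all time scales (Theorem 2). For i.i.d. slots with arbitrary unequal link rates, the least loss relative to $t/r$ is asymptotically $\frac2r\sqrt{(r-1)kt}$ when $r$ is fixed, $k\to\infty$, and $t/k\to\infty$ (Theorem 3).
- **C3.** For the schedules of C1 and $k\to\infty$, we find the exact single-hop vs. multi-hop threshold and the exact least backlog per hop (Corollaries 1 and 2).

Technically, we watch the line through a window of $r$ consecutive links. Inside such a window, every schedule in the class is dominated by the same one. We move the window so that its contents evolve as a closed cyclic queue.

The idea of lifting an exploration from a quotient graph comes from percolation theory: see Benjamini and Schramm [1], Martineau and Severo [12], and, for first passage times, Mikami [15]. Those works use independent weights. Here the weights are dependent and their joint law may be chosen adaptively, so the exploration must stay inside one window. Cyclic queues [10], their relation to periodic passage-time models (see, e.g., [17]), and second-class customers (see, e.g., [7]) are also established tools. We prove the properties that we need.

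Section II describes the model, Section III develops the window argument, and Section IV proves the capacity results. Sections V and VI give applications and numerical values, and Section VII concludes.

## II. On the Limitations of Per-Hop Upper Bounds

### A. The network model

Links are numbered $1,\dots,k$ and slots $1,2,\dots$. The variable $X_j(s)\in\{0,1\}$ indicates whether link $j$ can successfully carry a packet in slot $s$. We call $X$ a *schedule*. The impulse-response of link $j$ is $S_j(s,t)=\sum_{u=s+1}^tX_j(u)$.

Fix an integer contention range $r\ge2$ and a rate $0<q\le1/r$. The class $\mathcal M(r,q)$ consists of the schedules, adapted to some filtration $(\mathcal F_s)$, that satisfy

- **(A1)** $X_i(s)X_j(s)=0$ whenever $0<|i-j|<r$;
- **(A2)** $\mathbb P(X_j(s)=1\mid\mathcal F_{s-1})\le q$ for all $j$ and $s$.

Only the individual rates are constrained to be memoryless. The joint law of a slot may depend on the entire past, including the buffer contents.

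The source is saturated, and the relay buffers are unbounded and initially empty. Let $D_j(s)$ count the packets that have crossed link $j$ by slot $s$. With $D_0\equiv\infty$ and $D_j(0)=0$ for $j\ge1$,
$$D_j(s)=\min\{D_j(s-1)+X_j(s),\ D_{j-1}(s-1)\}.\tag{1}$$
By (A1), replacing the last term by $D_{j-1}(s)$ does not change the minimum. Iterating gives the convolution used in [4]:
$$D_k(t)=S_1*\dots*S_k(0,t)=\min_\gamma\sum_{s=1}^tX_{\gamma(s)}(s).\tag{2}$$
The minimum is over *paths*, that is, nondecreasing maps $\gamma:\{1,\dots,t\}\to\{1,\dots,k\}$. We call the sum the *weight* of $\gamma$.

In the Aloha model of [4], links contend with probability $p$ regardless of their buffers. The interior links $r,\dots,k-r+1$ then form a schedule in $\mathcal M(r,q)$ with $q=p(1-p)^{2r-2}$. By (2), an upper bound for these links also holds for the whole line.

The upper bound of [4] evaluates (2) on one deterministic path. If every link has rate $q$, every such path has mean weight $qt$. To get below $qt$, the path must depend on the schedule.

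### B. A candidate for the capacity

For integers $N\ge0$, put
$$v_N=\frac N{N+r-1},\qquad c_N=r(v_{N+1}-v_N)=\frac{r(r-1)}{(N+r)(N+r-1)},\qquad \beta=1-\frac1r .$$
The sequence $c_N$ decreases from $c_0=1$ to $0$, and
$$(1-v_N)^2\le c_N\le\frac{r^2}{(N+r)^2},\qquad 1-v_N=\frac{N+r}{r}\,c_N.\tag{3}$$
For $x\ge0$ and $k>0$, define
$$F(x,k)=\max_{N\ge0}\Big\{v_Nx-\frac{Nk}r\Big\}.\tag{4}$$
This function is nonnegative, nondecreasing in $x$, and homogeneous of degree one. Consecutive terms in (4) differ by $(c_Nx-k)/r$. Hence $F=0$ for $x\le k$, and $N$ is a maximizer when $k=c_Nx$.

We also have
$$x-2\sqrt{\beta kx}\ \le\ F(x,k)\ \le\ \big(\sqrt x-\sqrt{\beta k}\big)^2.\tag{5}$$
For the upper bound, write the $N$th term as $x+\beta k-(r-1)x/y-yk/r$ with $y=N+r-1$, and use the AM–GM inequality. For the lower bound, let $z=\sqrt{r(r-1)x/k}$ and take $N=\lfloor z\rfloor$, so that $N\le z\le N+r-1$.

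The extremal schedule is as follows. Let $\xi_1,\xi_2,\dots$ be i.i.d. *symbols*, equal to each residue modulo $r$ with probability $q$ and blank otherwise. The *random reuse schedule* is
$$X^\circ_j(s)=\mathbf 1\{\xi_s=j\bmod r\}.$$
It belongs to $\mathcal M(r,q)$ and has independent slots, so it satisfies the hypotheses of [4, Theorem 1].

## III. A Sliding-Window Approach for Finite Time Capacity

### A. Window rules

Let $k\ge r$. A *window rule* is a nondecreasing sequence $w(0),\dots,w(t-1)$ in $\{1,\dots,k-r+1\}$, where $w(s)$ is a function of $\xi_1,\dots,\xi_s$. The window of slot $s$ consists of the $r$ links starting at $w(s-1)$. A path is *admissible* if it lies in the window in every slot.

Let $R$ be the least $X^\circ$-weight of an admissible path, and let $V(t,k)$ be the minimum of $\mathbb E R$ over the finitely many window rules. Then $V(t,k)\le qt$, $V$ is nonincreasing in $k$, and
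$$V(t_1+t_2,k_1+k_2)\le V(t_1,k_1)+V(t_2,k_2).\tag{6}$$
To see (6), run the second rule after the first, on links $k_1+1,\dots,k_1+k_2$ and with the residues shifted by $k_1$. Admissible paths of the two rules then concatenate.

The quantity $V$ is defined from random reuse alone, yet it bounds every schedule in the class.

**Lemma 1 (Lifting).** *For $k\ge r$, every schedule in $\mathcal M(r,q)$ satisfies $\mathbb E D_k(t)\le V(t,k)$.*

*Proof.* Fix an optimal rule. We generate its symbols from $X$, slot by slot, using additional independent randomness.

Given the past, the window $W$ of slot $s$ is known. By (A1) and (A2), the events $\{X_j(s)=1\}$, $j\in W$, are disjoint and have conditional probabilities $p_j\le q$. If the event for $j$ occurs, put $\xi_s=j\bmod r$. If none occurs, put $\xi_s=j\bmod r$ with probability
$$\frac{q-p_j}{1-\sum_{i\in W}p_i},\qquad j\in W,$$
and leave $\xi_s$ blank otherwise. These probabilities sum to at most one because $rq\le1$.

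Each residue now has conditional probability exactly $q$, so the symbols are i.i.d. with the required law. Moreover, $X_j(s)\le X_j^\circ(s)$ for $j\in W$. By (2), $D_k(t)\le R$. ∎

### B. Cyclic queues

A *ring with $M$ customers* has $r$ stations, indexed by the residues modulo $r$. When $\xi_s=a$ and station $a$ is nonempty, one customer moves from $a$ to $a+1$. We call such a move a *service*.

The uniform law on the $\binom{M+r-1}{r-1}$ occupancy vectors is stationary. Indeed, a state with $n$ nonempty stations has $n$ outgoing and $n$ incoming moves, each of probability $q$. Under this law, a station holds $M/r$ customers on average and is nonempty with probability $\binom{M+r-2}{r-1}\big/\binom{M+r-1}{r-1}=v_M$.

Given an initial state $\eta$, define heights $h_j(s)$ for $j\in\mathbb Z$. Put $h_1(0)=0$ and $h_{j-1}(0)-h_j(0)=\eta_{j\bmod r}$, and increase $h_j$ by one at each service of station $j\bmod r$. Then $h_{j-1}-h_j$ is always the content of that station, and
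$$h_j(s)=\min\{h_j(s-1)+X_j^\circ(s),\ h_{j-1}(s-1)\}.\tag{7}$$

**Lemma 2 (Ring Throughput).** *From any initial state, the mean number of services in $s$ slots differs from $rqv_Ms$ by at most $rM$.*

*Proof.* For a stationary start, the mean is exactly $rqv_Ms$. Drive two rings by the same symbols, and let $d_j(s)$ be the difference of their heights. The sequence $d_j(0)$ has period $r$, and its values lie in an interval of length $M$. Recursion (7) is monotone and commutes with adding a constant, so all $d_j(s)$ remain in that interval. The service counts of the two rings therefore differ by at most $M$ at each station. ∎

### C. The sliding window

Fix $N\ge0$ and, for now, let the line be infinite. The state of the window is a position $w$ together with integers
$$G_w\ge G_{w+1}\ge\dots\ge G_{w+r-1},\qquad G_w-G_{w+r-1}\le N.$$
Initially $w=1$ and all $G_j=0$. A blank symbol changes nothing. Otherwise, let $j$ be the link of the window whose residue is $\xi_s$, and perform two steps.

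1. If $j=w$ or $G_{j-1}>G_j$, increase $G_j$ by one.
2. If now $G_w-G_{w+r-1}=N+1$, *slide*: put $G_{w+r}=G_{w+r-1}$ and increase $w$ by one.

Thus the window behaves as a short line with a saturated first link, and it moves whenever its relays hold more than $N$ packets. Let $m(s)=w(s)-1$ be the number of slides, and let $\Sigma(s)$ be the sum of the $r$ current values $G_j$.

**Lemma 3 (Paths and Rings).**

*(a) After slot $s$, for each link $j$ of the current window, some admissible path on slots $1,\dots,s$ uses no link beyond $j$ and has $X^\circ$-weight at most $G_j$.*

*(b) For both $M=N$ and $M=N+1$, the process $Z_M=\Sigma+Mm$ counts the services of a ring with $M$ customers. In particular, $m=Z_{N+1}-Z_N$.*

*Proof.* (a) Use induction on $s$. Extend the path for link $j$ by $\gamma(s)=j$. The only exception is when $j$ is the selected link and $G_j$ is not increased. Then $j>w$ and $G_{j-1}=G_j$, so we instead extend the path for $j-1$ by $\gamma(s)=j-1$, which costs nothing. After a slide, the new link inherits the path of its predecessor.

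(b) Place $G_{j-1}-G_j$ customers at station $j\bmod r$ for $w<j<w+r$. Place the remaining $M-(G_w-G_{w+r-1})$ customers at station $w\bmod r$.

In a slot without a slide, step 1 is exactly a step of the ring, and $\Sigma$ increases precisely when a service occurs.

A slide occurs when link $w$ is selected while $G_w-G_{w+r-1}=N$. Station $w\bmod r$ then holds $M-N\in\{0,1\}$ customers. After the slide this station is empty, the next station has gained $M-N$ customers, and the others are unchanged. This is again a step of the ring. Over the slot, $\Sigma$ decreases by $N$ and $m$ increases by one, so $Z_M$ increases by $M-N$. ∎

The window therefore follows the extra, second-class customer that distinguishes the two rings. To end near a prescribed link, we need to control its fluctuations.

**Lemma 4 (Window Position).** *Let $c=qc_N$. Then $cs-r\le\mathbb E m(s)\le cs$. From any state of the window, the mean number of slides in the next $s$ slots differs from $cs$ by at most $r$. Finally,*
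$$\mathbb E\big(m(t)-ct\big)^2\le(4r+1)\,ct.\tag{8}$$

*Proof.* Encode a state by the sequence $Y$ with $Y_j=\infty$ for $j\le w$, $Y_j=G_{j-1}-G_j$ for $w<j<w+r$, and $Y_j=0$ for $j\ge w+r$. A nonblank slot acts on $Y$ in three stages.

- (i) Every link $j$ with residue $\xi_s$ and $Y_j>0$ moves one unit from $Y_j$ to $Y_{j+1}$.
- (ii) All $Y_j$ with $j\ge w+r$ are set to zero.
- (iii) If $\sum_{j>w}Y_j>N$, then $Y_{w+1}$ is set to $\infty$.

Each stage preserves the coordinatewise order $Y\le Y'$, an order which implies $w\le w'$. Stage (i) does so because $(y-1)^+$ and $\mathbf 1\{y>0\}$ are nondecreasing in $y$. Stage (ii) does so because $w\le w'$. In stage (iii), suppose that the smaller state slides. If $w<w'$, then $Y'_{w+1}=\infty$ already. If $w=w'$, then the larger state slides too.

Call a state *empty* if all its finite coordinates vanish. Any state with position $w$ lies between the empty states with positions $w$ and $w+r$. Under common symbols these two remain translates of each other. The number of slides in $s$ slots from any state thus lies between $\tilde m(s)$ and $\tilde m(s)+r$, where $\tilde m(s)$ has the law of $m(s)$.

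It follows that $f(s)=\mathbb E m(s)$ satisfies
$$f(s)+f(u)\le f(s+u)\le f(s)+f(u)+r.$$
By Lemmas 2 and 3(b), $f(s)/s\to rq(v_{N+1}-v_N)=c$. Dividing $nf(s)\le f(ns)\le n(f(s)+r)$ by $n$ and letting $n\to\infty$ gives $cs-r\le f(s)\le cs$. This proves the first two claims.

For (8), let $\Delta_s=m(s)-m(s-1)\in\{0,1\}$. Then
$$m(t)^2=\sum_{s=1}^t\Delta_s\big(1+2(m(t)-m(s))\big).$$
Conditioning the $s$th term on the first $s$ symbols gives
$$\mathbb E m(t)^2\le(2r+1)f(t)+2c\sum_{s=1}^t(t-s)\,\mathbb E\Delta_s=(2r+1)f(t)+2c\sum_{s<t}f(s).$$
The right side is at most $(2r+1)ct+c^2t^2$. Expanding the square in (8) and using $f(t)\ge ct-r$ completes the proof. ∎

**Lemma 5 (One Phase).** *For all $N\ge0$ and $t\ge0$, with $x=qt$,*
$$V\big(t,\lceil c_Nx\rceil+r\big)\le\Big(v_N-\frac{Nc_N}r\Big)x+\sqrt{(4r+1)x}+4N+r.$$

*Proof.* Let $c=qc_N$ and $K=\lceil ct\rceil$. Let $\sigma$ be the smaller of $t$ and the first time at which $m=K$. Our rule follows the sliding window until $\sigma$ and then stays in place, so it uses at most $K+r$ links.

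Take the path of Lemma 3(a) for the last link of the window at time $\sigma$, and continue it on that link. The value $G_j$ of the last link is at most $\Sigma(\sigma)/r$. With $\delta=\mathbb E(t-\sigma)$, we get
$$\mathbb E R\le\frac1r\,\mathbb E Z_N(\sigma)-\frac Nr\,\mathbb E m(\sigma)+q\delta.$$

For the analysis, let the sliding window run on until time $t$, and put
$$g=\mathbb E[m(t)-m(\sigma)]=\mathbb E(m(t)-K)^+.$$
Lemmas 2 and 4, applied at time $0$ and at the stopping time $\sigma$, give
$$\mathbb E Z_N(\sigma)\le rqv_N(t-\delta)+2rN,\qquad \mathbb E m(\sigma)\ge ct-r-g,\qquad c\delta\le g+r.$$
By (3), $q(1-v_N)\delta=\frac{N+r}{r}c\delta$. Therefore
$$\mathbb E R\le\Big(v_N-\frac{Nc_N}r\Big)x+2N+\frac{2N+r}r\,(g+r).$$

Since $\mathbb E m(t)\le ct\le K$, we have $g\le\frac12\mathbb E|m(t)-ct|$. By (8) and (3),
$$g\le\frac{r}{2(N+r)}\sqrt{(4r+1)x}.$$
Substituting this bound proves the lemma. ∎

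## IV. The Capacity of Memoryless Schedules

### A. Arbitrary spatial correlations

Lemma 5 matches $F$ along the directions $k=c_Nqt$. Between two consecutive directions $F$ is linear, so two phases suffice to reach any link.

**Theorem 1 (Capacity Bounds).** *Let $r\ge2$, $0<q\le1/r$, and $k,t\ge1$.*

*(a) Every schedule in $\mathcal M(r,q)$ satisfies*
$$\mathbb E D_k(t)\le F(qt,k)+7\sqrt{rqt}.$$

*(b) The random reuse schedule satisfies $\mathbb E D_k(t)\ge F(qt,k)$.*

*(c) For $0<\varepsilon<1$, put*
$$\lambda_t^U=\frac{F(qt,k)}t+7\sqrt{\frac{rq}t}+\sqrt{\frac{\ln(1/\varepsilon)}{2t}},\qquad \lambda_t^L=\frac{F(qt,k)}t-\sqrt{\frac{\ln(1/\varepsilon)}{2t}}.$$
*Every schedule in $\mathcal M(r,q)$ with independent slots satisfies $\mathbb P(D_k(t)\ge\lambda_t^Ut)\le\varepsilon$. Random reuse satisfies $\mathbb P(D_k(t)\le\lambda_t^Lt)\le\varepsilon$.*

*Proof.* (a) Let $x=qt$. If $k\le12r$, then (5) gives $x\le F(x,k)+7\sqrt{rx}$. The same inequality holds if $x\le r$. Since $\mathbb E D_k(t)\le x$, this settles $k<r$. By Lemma 1, it remains to show that
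$$V(t,k)\le F(x,k)+7\sqrt{rx}\qquad(k\ge r).\tag{9}$$
As $V\le x$, we may assume $k>12r$ and $x>r$. Put $k'=k-2r-2$, so that $k'>9r$.

If $x\le k'$, then $\lceil x\rceil+r\le k$. Lemma 5 with $N=0$ gives $V(t,k)\le\sqrt{(4r+1)x}+r\le7\sqrt{rx}$.

Otherwise, choose $N\ge1$ with $c_Nx\le k'<c_{N-1}x$. Write $t=t_1+t_2$ and
$$\kappa=q\,(c_Nt_1+c_{N-1}t_2).$$
As $t_1$ runs from $0$ to $t$, $\kappa$ decreases from $c_{N-1}x$ to $c_Nx$ in steps of at most one. We can therefore choose $t_1$ with $k'-1\le\kappa\le k'$.

Apply Lemma 5 with parameter $N$ for $t_1$ slots and with parameter $N-1$ for $t_2$ slots. The two phases use at most $\kappa+2r+2\le k$ links. By the definition of $c_{N-1}$,
$$v_{N-1}-\frac{(N-1)c_{N-1}}r=v_N-\frac{Nc_{N-1}}r.$$
Hence (6) yields
$$V(t,k)\le v_Nx-\frac{N\kappa}r+\sqrt{(8r+2)x}+8N+2r-4.$$
Using $\kappa\ge k-2r-3$ and $r\ge2$, we obtain
$$V(t,k)\le F(x,k)+3\sqrt{rx}+12(N+r-1).$$
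Finally, (3) gives $9r<c_{N-1}x\le r^2x/(N+r-1)^2$. Thus $N+r-1\le\sqrt{rx}/3$, and (9) follows.

(b) Start a ring with $N$ customers in its stationary law. Recursions (1) and (7) coincide, $D_0=\infty$, and $D_j(0)=0\ge h_j(0)$ for $j\ge1$. By induction, $D_k(t)\ge h_k(t)$. Therefore
$$\mathbb E D_k(t)\ge v_Nqt-\frac{N(k-1)}r .$$
Maximizing over $N$ proves (b).

(c) By (2), changing one slot changes $D_k(t)$ by at most one. McDiarmid's inequality [13] states that a function of $t$ independent arguments with this property deviates from its mean by $y$ or more, in a given direction, with probability at most $e^{-2y^2/t}$. Combine this with (a) and (b). ∎

Thus an upper bound on the mean that uses only $r$, $q$, $k$, and $t$ can be lowered to $F(qt,k)+7\sqrt{rqt}$, and cannot be lowered below $F(qt,k)$. Adapting the correlations to the buffer contents gains at most $7\sqrt{rqt}$ packets over random reuse.

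### B. Aloha and other homogeneous schedules

Call a schedule on links $1,2,\dots$ *homogeneous* if its slots are i.i.d. and their law is invariant under shifting the link index. The interior links of an Aloha line follow such a law. The next result shows that random reuse is the only homogeneous schedule that attains $F$ at all time scales.

**Theorem 2 (Uniqueness).** *Consider a homogeneous schedule that satisfies (A1), has $\mathbb P(X_1(1)=1)=q$, and differs in law from random reuse. There is a constant $\tau>1/q$, depending on the schedule, such that*
$$\limsup_{k\to\infty}\frac{\mathbb E D_k(\lfloor\tau k\rfloor)}{F(q\tau k,k)}\le\frac r{r+1}.$$

*Proof.* Omitting the slot index, put
$$p_d=\mathbb P(X_1=1,X_{1+d}=0)=\mathbb P(X_1=0,X_{1+d}=1).$$
By (A1), $p_d=q$ for $1\le d<r$. If $p_r=0$, shift invariance would make every slot $r$-periodic, and (A1) would force random reuse. Hence $p_r>0$.

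Let $a(s)$ and $b(s)$ be the numbers of links crossed by the first and second packets. The difference $a-b$ is a birth–death chain. It moves from $0$ to $1$ with probability $q$, and from $d\ge1$ to each neighbor with probability $p_d$. It therefore reaches $r+1$ at a time $\theta$ of finite mean.

The process $a(s)-qs$ is a martingale with bounded increments, so
$$\ell:=\mathbb E\,b(\theta)=q\,\mathbb E\theta-(r+1).$$
Also $\ell>0$, because the second packet can move while $a-b=1$. Put $\tau=\mathbb E\theta/\ell$, so that $q\tau-1=(r+1)/\ell$.

At time $\theta$, exactly one packet has crossed link $b(\theta)+1$. By (2), some path on the first $\theta$ slots and the first $b(\theta)+1$ links has weight one. Repeat the construction from slot $\theta+1$, on a fresh line whose first link is $b(\theta)+1$. By homogeneity, the successive cycles are i.i.d., and $n$ cycles give a path of weight $n$.

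Fix $0<\delta<1/2$ and take $n=\lfloor(1-\delta)k/\ell\rfloor$. By the law of large numbers, with probability tending to one this path stays within $k$ links and covers at least $(1-2\delta)\tau k$ slots. On that event,
$$D_k(\lfloor\tau k\rfloor)\le k/\ell+2\delta\tau k.$$
Since always $D_k(\lfloor\tau k\rfloor)\le\tau k$, and $\delta$ is arbitrary, $\limsup_k\mathbb E D_k(\lfloor\tau k\rfloor)/k\le1/\ell$.

On the other hand, the term $N=1$ of (4) gives
$$F(q\tau k,k)\ge\frac{(q\tau-1)k}r=\frac{r+1}r\cdot\frac k\ell .\qquad∎$$

### C. Unequal link rates

Condition (A1) limits the long-run throughput to $1/r$, but it allows some links a rate above $1/r$ at the expense of their neighbors. For i.i.d. slots, this freedom does not reduce the leading term of the loss.

**Theorem 3 (Arbitrary Rates).** *Let $k\ge2r$. Every schedule with i.i.d. slots that satisfies (A1) obeys*
$$\mathbb E D_k(t)\le\frac tr-\frac2r\sqrt{(r-1)kt}+3k+9\sqrt t.$$
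*Random reuse with $q=1/r$ achieves $\mathbb E D_k(t)\ge\frac tr-\frac2r\sqrt{(r-1)kt}$.*

*Proof.* The second claim follows from Theorem 1(b) and (5).

For the first, let $q_j$ be the rate of link $j$, and put $q=\min_jq_j$ and $d=\mathbb E D_k(t)$. By (A1), any $r$ consecutive rates sum to at most one. By (2), $d\le qt$. The claimed bound is nonnegative, so we may assume $q>0$.

Put $k_1=k-r+1$. Fix an optimal rule for $V(t,k_1)$ and a least-weight admissible path $\gamma$, chosen as a function of the symbols. For each offset $i\in\{0,\dots,r-1\}$, generate symbols by thinning. If $X_{j+i}(s)=1$ for some $j$ in the window, put $\xi_s=j\bmod r$ with probability $q/q_{j+i}$. In all other cases, leave $\xi_s$ blank.

Each symbol has the required law and is independent of everything in earlier slots. Conditioning $X(s)$ on all the symbols is therefore the same as conditioning it on $\xi_1,\dots,\xi_s$. If $\xi_s$ is nonblank, then $X_{j+i}(s)=X_j^\circ(s)$ throughout the window. If it is blank, then $X_{j+i}(s)$ has conditional mean $(q_{j+i}-q)/(1-rq)$. Using the path $\gamma+i$ in (2) gives
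$$d\le V(t,k_1)+\mathbb E\sum_{s:\ \xi_s\text{ blank}}\frac{q_{\gamma(s)+i}-q}{1-rq},$$
where the sum is empty if $rq=1$.

The law of $(\xi,\gamma)$ does not depend on $i$. Averaging over $i$ bounds each summand by $1/r$, and the mean number of blanks is $(1-rq)t$. Hence $d\le V(t,k_1)+t/r-qt$.

Put $B=\beta k_1$. By (9), (5), and $d\le qt\le t/r$,
$$d\le\frac tr-2\sqrt{Bd}+B+7\sqrt t .$$
Thus $\sqrt d\le\sqrt{t/r+2B+7\sqrt t}-\sqrt B$. Squaring gives
$$d\le \frac tr-2\sqrt{Bt/r}+3B+7\sqrt t .$$
The claim follows from $B\le k$ and $\sqrt{k_1}\ge\sqrt k-\sqrt r$. ∎

## V. Applications: Routing Threshold and Backlog

### A. Single-hop vs. multi-hop

Suppose that the source can reach the destination directly with mean throughput $\rho q$, where $0<\rho<1$. Ciucu *et al.* [4] computed sufficient time scales for relaying to be preferable when all nodes hear each other. For long lines with a fixed contention range, Theorem 1 gives a threshold for the mean throughput that is both sufficient and asymptotically necessary. Define
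$$T_r(\rho)=\min_{N:\ v_N>\rho}\ \frac N{r(v_N-\rho)}.$$

**Corollary 1 (Threshold).** *If $qt\ge T_r(\rho)k$, random reuse has $\mathbb E D_k(t)\ge\rho qt$. Conversely, fix $r$, $q$, and $\rho$, and let $k\to\infty$ with $qt/k\to\alpha\in(0,T_r(\rho))$. For all large $k$, every schedule in $\mathcal M(r,q)$ has $\mathbb E D_k(t)<\rho qt$.*

*Proof.* By (4), for $x>0$ we have $F(x,k)\ge\rho x$ if and only if $x\ge T_r(\rho)k$. The first claim follows from Theorem 1(b). For the second, $F(\alpha,1)<\rho\alpha$, and the error in Theorem 1(a) is $o(k)$. ∎

By (5),
$$\frac\beta{(1-\sqrt\rho)^2}\le T_r(\rho)\le\frac{4\beta}{(1-\rho)^2},$$
so $T_r(\rho)\sim4\beta/(1-\rho)^2$ as $\rho\to1$.

### B. Backlog at a given throughput

Now replace the saturated source by a cumulative arrival process $A$ with $A(0)=0$ and $\mathbb E A(t)/t\to\rho q$. The arrivals may depend on the schedule in any way. With $S=S_1*\dots*S_k$, the departures are $D=A*S$. Define the mean backlog by
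$$\bar B=\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E[A(t)-D(t)].$$
Let $b_r$ be the piecewise linear function through the points $(v_N,N/r)$. These points lie on the convex curve $\beta\rho/(1-\rho)$. Thus $b_r(\rho)$ is at least $1-1/r$ times the M/M/1 mean queue length, with equality at every $\rho=v_N$.

**Corollary 2 (Least Backlog).** *For every schedule in $\mathcal M(r,q)$ and every such arrival process,*
$$\bar B\ge k\,b_r(\rho)-\frac{7\sqrt{rk}}{1-\rho}-1.$$
*Random reuse with suitable arrivals has $\bar B\le k\,b_r(\rho)$.*

*Proof.* For $t\ge u$ we have $D(t)\le A(t-u)+S(t-u,t)$. Theorem 1(a) applies to the last term. Averaging over $t$ gives
$$\bar B\ge\rho qu-F(qu,k)-7\sqrt{rqu}.$$
Choose $N$ with $v_N\le\rho<v_{N+1}$, and put $x=k/c_N$ and $u=\lfloor x/q\rfloor$. Then $\rho qu\ge\rho x-1$ and $F(qu,k)\le v_Nx-Nk/r$. Moreover, $(\rho-v_N)x+Nk/r=k\,b_r(\rho)$, and $x\le k/(1-\rho)^2$ by (3). This proves the lower bound.

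For $\rho=v_N$, take $A=h_1$ from a stationary ring with $N$ customers. Link 1 serves each packet in the slot of its arrival, and $D\ge h_k$ as in Theorem 1(b). The mean backlog is therefore at most $\mathbb E(h_1-h_k)=N(k-1)/r$. For other values of $\rho$, choose between $N$ and $N+1$ at random at time zero. ∎

## VI. Numerical Results

The table gives the threshold $T_r(\rho)$, in units of $k/q$ slots. The last row is the value $1/(1-\sqrt\rho)^2$ that follows from Rost's formula for independent exponential servers.

| | $\rho=0.5$ | $\rho=0.8$ | $\rho=0.9$ |
|---|---|---|---|
| $r=2$ | 6.0 | 45.0 | 190.0 |
| $r=3$ | 7.8 | 59.8 | 253.2 |
| independent exponential servers | 11.7 | 89.7 | 379.7 |

For a finite example, take the Aloha parameters $r=3$ and $p=0.2$ used in [4], so that $q=0.08192$. Consider $1000$ interior links and $t=10^5$ slots. The upper bound of [4] is at least $qt=8192$ packets. The maximum in (4) is attained at $N=5$, and Theorem 1 places the best mean in $\mathcal M(3,q)$ between $4184$ and $5283$ packets. With $\varepsilon=10^{-3}$, part (c) bounds the throughput of Aloha by $0.059$, against a per-hop rate of about $0.082$.

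## VII. Conclusions

We have determined, to within $7\sqrt{rqt}$ packets, the best mean transient throughput of a line with contention range $r$ and conditional per-link rate at most $q$. The answer is a maximum over closed cyclic queues, and random reuse is the only homogeneous schedule that attains it at all time scales. Random reuse needs common randomness along the whole line, so its role is to show that the bound cannot be improved.

The results have three limits. First, the error term is small relative to the loss only when $k$ is much larger than $r$. Second, for unequal rates we obtain the leading term of the loss, with a further error of order $k$. Third, condition (A2) excludes protocols that use the past to raise a link's success probability above $q$. These include CSMA/CA and round robin scheduling, whose optimality for deadlines is studied by Jones and Modiano [9]. They also include Aloha with silent empty relays, when $q$ is the saturated rate.
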